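# The Price of Regularizing by Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dimensionality reduction followed by unpenalized empirical risk minimization with a convex Lipschitz loss, such as the hinge loss. Against a ball of radius $R$ in a reproducing kernel Hilbert space, a norm constraint gives excess error $R/\sqrt n$, while the known rate for dimensionality reduction alone is $(R^2/n)^{1/4}$. We prove that Gaussian random projections, added until the training error reaches a level chosen by validation, achieve $(R^2/n)^{1/3}$ on every distribution. Up to a logarithm, this rate is optimal among all reductions that depend on the distribution only through its covariance operator. Kernel principal component analysis does not attain it. The upper bound rests on a projective change of variables that hides one example in the randomness of the projection.

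## 1. Introduction

A common way to learn from high dimensional data is to reduce the dimension without looking at the labels and then fit a linear model. Since the first step already limits what can be fitted, it is natural to ask whether the second needs a penalty. Blanchard et al. (2004) argued that it does not. Their kernel projection machine performs kernel principal component analysis (KPCA) and then unpenalized empirical risk minimization (ERM) with the hinge loss. In their experiments it performed as well as a support vector machine.

Mosci et al. (2007) set out to explain this finding, and did so after replacing the hinge loss with the square loss. The algorithm then becomes spectral cut-off, and it reaches the rate $n^{-1/2}$ when the target belongs to the hypothesis space. For the square loss the case for principal components has since become very strong. In linear regression models they are within a constant factor of ridge regression (Dhillon et al., 2013) and of every monotone spectral filter (Kim et al., 2026).

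Less is known for the loss that motivated the question. Good rates are available under assumptions on the distribution, both for principal components (Blanchard & Zwald, 2008) and for random projections (Reeve & Kabán, 2021). They are also available when a norm penalty is kept after the projection (Della Vecchia et al., 2022). Without such help, the standard analysis adds an approximation error $R/\sqrt m$ to the sample error $\sqrt{m/n}$ of an $m$-dimensional class, which gives $(R^2/n)^{1/4}$. For random projections this reasoning goes back to Arriaga and Vempala (2006), and its form for Lipschitz losses is in Kamath et al. (2020). We know of no better rate under a norm bound alone.

In this paper we determine the optimal exponent, which is neither $1/2$ nor $1/4$. The worst-case number of examples needed for excess hinge error $\varepsilon$ is as follows, up to logarithms.

| Source of regularization | Examples |
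|---|---|
| Norm constraint | $R^2/\varepsilon^2$ |
| Best covariance-based reduction, attained by random projections | $R^2/\varepsilon^3$ |
| Principal components | $R^2/\varepsilon^4$ |

The middle row, with its upper and lower bound, is our main result. It shows that dropping the penalty has a polynomial cost. It also shows that, among methods that may use the covariance, an optimal one ignores it.

The upper bound avoids uniform convergence. We show that a fit on a random subspace is stable as long as its training error stays slightly above that of some function of moderate norm. The passage from stability to generalization is classical (Bousquet & Elisseeff, 2002). The idea of hiding one example in added randomness comes from differential privacy (Chaudhuri et al., 2011; Blocki et al., 2012), as does the use of stability in total variation (Bassily et al., 2016). Our new ingredient is a projective map that achieves this with no penalty, smoothness or uniqueness of the minimizer. The lower bound applies the escape theorem of Gordon (1988) to both the primal and the dual solution of ERM, near the separability threshold of Cover (1965).

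Section 2 fixes the notation and Section 3 describes the algorithms. Section 4 states the results and proves the error estimate. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. Setting

The training set $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ consists of independent draws from a distribution $\rho$ on $X\times Y$. Let $\pi(r)=\max\{-1,\min\{r,1\}\}$ denote clipping. The loss $\ell:Y\times\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz in its second argument, and satisfies

$$\ell(y,\pi(r))\le\min\{\ell(y,r),2\}. \tag{1}$$

This is the usual clipping condition (Steinwart & Christmann, 2008). It holds for the hinge loss $(1-yr)_+$ with $y=\pm1$. It also holds for the absolute, pinball, $\epsilon$-insensitive and Huber losses with $|y|\le1$. The expected and empirical errors are

$$\mathcal E(f)=\int\ell(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)).$$

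The letters $C$ and $c$ denote positive absolute constants.

### 2.1. Learning with Kernels

Let $K$ be a measurable kernel with $K(x,x)\le1$. Let $\mathcal H\neq\{0\}$ be its reproducing kernel Hilbert space, assumed separable, and let $\Phi(x)=K(x,\cdot)$. The uncentered covariance operator is $T=\mathbf E[\Phi(x)\otimes\Phi(x)]$, and $T_{\mathbf x}$ is its empirical version. We measure an estimator $f$ by its *excess error*

$$\mathcal E(\pi f)-\mathcal E_R,\qquad \mathcal E_R=\inf_{\|h\|_{\mathcal H}\le R}\mathcal E(h).$$

No assumption is made on $\rho$. ERM over the ball of radius $R$ has expected excess error at most $CR/\sqrt n$ (Bartlett & Mendelson, 2002).

## 3. Principal Components and Random Projections

We first recall the kernel projection machine and then define our estimator. Finally we describe a class of methods that contains both.

The **kernel projection machine** minimizes $\mathcal E_{\mathbf z}$ over the span $V_m$ of the first $m$ eigenvectors of $T$ or $T_{\mathbf x}$. Suppose it uses $T$. Since $\operatorname{tr}T\le1$, projecting a function of norm $R$ onto $V_m$ moves it by at most $R/\sqrt m$ in $L^2$. The expected uniform deviation of the clipped empirical error over $V_m$ is at most $C\sqrt{m/n}$, by the standard pseudo-dimension bound. The choice $m=\lceil R\sqrt n\rceil$ therefore gives expected excess error at most $C(R^2/n)^{1/4}$.

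The **random projection machine** uses independent centered Gaussian processes $g_1,g_2,\dots$ with covariance $K$. For the linear kernel, $g_j(x)$ is the scalar product of $x$ with a standard Gaussian vector. We also draw independent standard Gaussian numbers $\gamma_1,\gamma_2,\dots$. For a finitely supported sequence $a$, put

$$f_a=\sum_j a_jg_j,$$

and call $a$ *admissible* if $\sum_ja_j\gamma_j=1$. This amounts to a random projection in homogeneous coordinates.

The *size* of an admissible $a$ is the pair $(m,|a_m|)$, where $m$ is its last nonzero index. Sizes are ordered lexicographically. The size of a convex combination of two admissible vectors is at most the larger of their sizes. A *$t$-solution* is a vector of least size among the admissible $a$ with $\mathcal E_{\mathbf z}(f_a)\le t$. In words, we add features until the training error can be brought down to $t$, and we use no more of the last feature than necessary. This is a form of the discrepancy principle (Engl et al., 1996).

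The algorithm has three steps.

1. Draw $U$ uniformly from $[0,1]$ and form the levels $t=(k+U)/\sqrt n$ for $k=0,\dots,\lceil3\sqrt n\rceil$.
2. For each level let $f^t_{\mathbf z}=f_a$, where $a$ is any measurably chosen $t$-solution. If the first $n$ features do not suffice to reach the level, let $f^t_{\mathbf z}=0$.
3. Return the function $\hat f$ among the $f_{\mathbf z}^t$ with least clipped error on $n$ independent validation examples.

For the hinge loss, step 2 is linear programming.

A $t$-solution with last index $m$ is an unpenalized empirical risk minimizer on the affine space $f_a+W_m'$, where

$$W'_m=\Big\{\sum_{j<m}b_jg_j:\ \sum_{j<m}b_j\gamma_j=0\Big\}. \tag{2}$$

This is trivial for $m=1$. For $m\ge2$, a better point would have error strictly below $t$. Mixing its coefficients slightly with $(1/\gamma_1,0,\dots)$ would then reduce the size while keeping the error below $t$.

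**Remark 1.** *A $t$-solution exists whenever some admissible vector has error at most $t$.* Let $m$ be the least feasible last index and $\theta$ the infimum of $|a_m|$. Let $a^k\in\mathbb R^m$ be the shortest feasible vector with $|a_m|\le\theta+1/k$. It suffices to show that $(a^k)$ is bounded. Otherwise, along a subsequence, $\|a^k\|\to\infty$ and $a^k/\|a^k\|\to u$, with $u_m=0$ and $\sum_j u_j\gamma_j=0$. If $f_u(x_i)\ne0$, then $f_{a^k}(x_i)\to\pm\infty$ with bounded loss. Convexity and (1) force $\ell(y_i,\cdot)$ to be constant on the corresponding half-line beyond $\pm1$. So for large $k$ the vector $a^k-u$ is feasible, has the same last coordinate and is shorter, a contradiction. The $t$-solutions thus form a nonempty closed convex set.

**Definition 1.** A *covariance-based reduction with $N$ models* is a rule that receives $K,T,n,R$ and randomness independent of the data. It returns $N$ pairs of subspaces $W'\subset W\subset\mathcal H$ with $\dim(W/W')\le2$. A function $f$ is a *candidate* if, for one of the pairs, $f\in W$ and $f$ minimizes $\mathcal E_{\mathbf z}$ on $f+W'$.

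Thus the model and up to two coordinates may be tuned in any way, and the other coordinates are fitted by unpenalized ERM. Taking $W=W'$ gives ERM on principal components of $T$, on any data-independent linear sketch, or on any sketch shaped by $T$. When $\mathcal H$ is finite dimensional, as in our lower bound, (2) shows that the random projection machine returns a candidate of such a reduction with $N=n+1$.

## 4. Optimal Rates for Dimensionality Reduction

Our first result is the error estimate. The algorithm does not need to know $R$.

**Theorem 1.** *For every kernel and loss as in Section 2, every distribution $\rho$, every $n$ and every $R\ge1$, the random projection machine satisfies*

$$\mathbf E\,\mathcal E(\pi\hat f)-\mathcal E_R\le C\Big(\frac{R^2}{n}\Big)^{1/3}.$$

The second result shows that the exponent cannot be improved.

**Theorem 2.** *There is $c>0$ with the following property. Let $n\ge3$, $R\ge2$ and $(R^2/n)^{1/3}\le c/\log(nN)$. Take the hinge loss and the linear kernel on a Euclidean unit ball of suitable dimension. For every covariance-based reduction with $N$ models there is a distribution on which every estimator $f$ that returns a candidate satisfies*

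$$\mathbf E\,\mathcal E(\pi f)-\mathcal E_R\ge\frac{c}{\log(nN)}\Big(\frac{R^2}{n}\Big)^{1/3}.$$

*This holds even if the candidate is selected with knowledge of $\rho$.*

To complete the comparison, we check that the rate given in Section 3 for principal components is not an artifact of the analysis.

**Proposition 1.** *There is $c>0$ with the following property. Let $n\ge3$, $R\ge4$ and $R^2\log^2n\le cn$. There is a classification problem whose Bayes rule has norm at most $R$, and on which the kernel projection machine with hinge loss has expected excess error at least $c(R^2/n)^{1/4}$. This holds for both $T$ and $T_{\mathbf x}$, and for any data-dependent choice of $m\ge1$. The same bound holds for the excess misclassification probability.*

We add some comments before the proofs. Let $\Delta$ be the amount by which the level $t$ exceeds the training error of a comparison function of norm $R$. About $m=R^2/\Delta^2$ features suffice to reach that level, as in the standard analysis. The gain is in the sample error, whose main term we bound by

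$$\frac{R\sqrt m}{n\Delta}\qquad\text{in place of}\qquad\sqrt{\frac mn}.$$

At the best choice of $\Delta$ the machine may use about $(Rn)^{2/3}$ features. For so many features, uniform convergence would give only $(R^2/n)^{1/6}$.

### 4.1. Proof of the Error Estimate

We first give a bound for a fixed range of levels and then optimize it.

**Theorem 3.** *Let $\|f^*\|_{\mathcal H}\le R$ with $R\ge1$. Let $0<\Delta\le1$ and $t_0\ge\mathcal E(f^*)+3\Delta$. If $t$ is uniform on $[t_0,t_0+n^{-1/2}]$, independently of the data and the features, then*

$$\mathbf E\,\mathcal E(\pi f^t_{\mathbf z})\le t_0+\frac3{\sqrt n}+\frac{CR^2}{n\Delta^2}. \tag{3}$$

If $n\Delta<6R$, then $R^2/(n\Delta^2)\ge1/6$ and (3) follows from (1). We therefore assume

$$\tau:=\frac1{n\Delta}\le\frac1{6R}. \tag{4}$$

We need three lemmas. In all of them the training set and one more example $(x,y)=(x_{n+1},y_{n+1})$ are fixed, and only the features are random. Put

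$$\mathcal E^+(f)=\mathcal E_{\mathbf z}(f)+\frac1n\ell(y,f(x)).$$

*Augmented $t$-solutions* are defined like $t$-solutions, with $\mathcal E^+$ in place of $\mathcal E_{\mathbf z}$. Let $M(t)$ be their last index, with $M(t)=\infty$ if there are none. This is a stopping time for the sequence $(g_j,\gamma_j)$. The lemmas concern levels satisfying

$$t\ge\mathcal E^+(f^*)+\Delta. \tag{5}$$

The first is a version of the usual approximation bound for random projections.

**Lemma 1.** *Under (5), $\mathbf E\,M(t)\le CR^2/\Delta^2$.*

*Proof.* Write $f^*=\|f^*\|e$ with $\|e\|=1$. We can decompose $g_j=\zeta_je+g_j^\perp$. Here $\zeta_j$ is standard Gaussian, and $g_j^\perp$ is an independent centered Gaussian process with variance at most 1 at each point. For $m\ge6$, let $a\in\mathbb R^m$ be the shortest solution of

$$\sum_ja_j\gamma_j=1,\qquad\sum_ja_j\zeta_j=\|f^*\|.$$

By rotation invariance, $\|a\|^2$ is distributed as $(1+\|f^*\|^2)/\chi^2_{m-1}$. Given $a$, the difference $f_a-f^*=\sum_ja_jg_j^\perp$ is centered Gaussian with variance at most $\|a\|^2$ at each point. Hence

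$$\mathbf E\,|f_a(x_i)-f^*(x_i)|^4\le\frac{3(1+R^2)^2}{(m-3)(m-5)}\le\frac{CR^4}{m^2}.$$

If $M(t)>m$, then $\frac1n\sum_{i\le n+1}|f_a(x_i)-f^*(x_i)|>\Delta$ by (5). The inequalities of Jensen and Markov give $\Pr(M(t)>m)\le\min\{1,CR^4/(m^2\Delta^4)\}$. Summing over $m$ proves the lemma. □

The next lemma is deterministic and is the key step. It shows that a small rank one change of the features outweighs the influence of the extra example. For $r\in[-1,1]$ define

$$s_j=\tau\,(g_j(x)-r\gamma_j),\qquad\tilde g_j=g_j+s_jf^*,\qquad\tilde\gamma_j=\gamma_j+s_j. \tag{6}$$

**Lemma 2.** *Assume (5) and let $t^+=t+\ell(y,r)/n$. Suppose that some $t$-solution $a$ for the features $(g_j,\gamma_j)$ has $f_a(x)>r$. Then augmented $t^+$-solutions for the features $(\tilde g_j,\tilde\gamma_j)$ exist, and all of them predict a value greater than $r$ at $x$. The same holds for values less than $r$ if $\tau$ is replaced by $-\tau$ in (6).*

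*Proof.* For a coefficient vector $b$, let $\psi(b)=f_b(x)-r\sum_jb_j\gamma_j$. Define $\tilde f_b$ and $\tilde\psi(b)$ in the same way from the new features. Then

$$\tilde f_b=f_b+\tau\psi(b)f^*,\qquad\sum_jb_j\tilde\gamma_j=\sum_jb_j\gamma_j+\tau\psi(b). \tag{7}$$

It follows that $\tilde\psi=(1+\tau(f^*(x)-r))\,\psi$. The factor is positive by (4).

Put $s=\tau\psi(a)=\tau(f_a(x)-r)>0$ and $a'=a/(1+s)$. The vector $a'$ has smaller size than $a$, and $\tilde\psi(a')>0$. By (7) it is admissible for the new features, and

$$\tilde f_{a'}=\frac{f_a+sf^*}{1+s}.$$

The Lipschitz property gives $\mathcal E^+(f_a)\le t^++(f_a(x)-r)/n=t^++s\Delta$. By convexity and (5),

$$\mathcal E^+(\tilde f_{a'})\le\frac{t^++s\Delta+s(t^+-\Delta)}{1+s}=t^+.$$

So augmented $t^+$-solutions for the new features exist, and their size is smaller than that of $a$.

Suppose one of them, $b$, has $\tilde f_b(x)\le r$, that is, $\tilde\psi(b)\le0$. Then some convex combination $b'$ of $b$ and $a'$ has $\tilde\psi(b')=0$. It is admissible for the new features, satisfies $\mathcal E^+(\tilde f_{b'})\le t^+$, and has smaller size than $a$.

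Since $\psi(b')=0$, equation (7) shows that $b'$ is also admissible for the old features, with $f_{b'}=\tilde f_{b'}$ and $f_{b'}(x)=r$. Therefore

$$\mathcal E_{\mathbf z}(f_{b'})\le t^+-\ell(y,r)/n=t.$$

This contradicts the minimality of $a$. The other case is identical, with $s=\tau(r-f_a(x))$. □

The third lemma shows that the change (6) is hard to detect from the features that are actually used.

**Lemma 3.** *Assume (5). Let $P$ and $\tilde P$ be the laws of the old and new features, evaluated at $x_1,\dots,x_{n+1}$, with either sign of $\tau$. Let $A\subset\{M(t)<\infty\}$ be an event determined by the first $M(t)$ features. Then*

$$|P(A)-\tilde P(A)|\le\frac{3R\sqrt{\mathbf E_PM(t)}}{n\Delta}\le\frac{CR^2}{n\Delta^2}.$$

*Proof.* Let $\mathcal H_0$ be the span of $f^*,\Phi(x_1),\dots,\Phi(x_{n+1})$. The values of $g_j$ at these points, together with $\gamma_j$, can be generated by a standard Gaussian vector in $\mathcal H_0\oplus\mathbb R$. The change (6) applies to this vector the matrix

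$$B=I+\tau pq^\top,\qquad p=(f^*,1),\quad q=(\Phi(x),-r).$$

Here $\|p\|\|q\|\le2R$. We have $B^{-1}=I-\tau'pq^\top$ with $\tau'=\tau/(1+\tau\langle p,q\rangle)$. By (4), $|\tau'|\le\frac32|\tau|$, and $\alpha=\tau'\langle p,q\rangle$ satisfies $|\alpha|\le\frac12$. The Kullback–Leibler divergence for one feature is thus

$$\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(0,BB^\top)\big)=-\alpha-\log(1-\alpha)+\tfrac12\tau'^2\|p\|^2\|q\|^2\le16\tau^2R^2,$$

where we used $-\alpha-\log(1-\alpha)\le\alpha^2$.

By Wald's identity, the divergence between the two sequences stopped at $\min\{M(t),k\}$ is at most $16\tau^2R^2\,\mathbf E_PM(t)$. Apply Pinsker's inequality to $A\cap\{M(t)\le k\}$ and let $k\to\infty$. This gives the first inequality, and Lemma 1 gives the second. □

*Proof of Thm. 3.* Let $(x,y)$ now be an independent draw from $\rho$, and put $\epsilon=R^2/(n\Delta^2)$. For each level $t$, let $Z(t)$ be the loss at $(x,y)$ of the augmented $t$-solution of least Euclidean norm. Set $Z(t)=0$ if there is no solution. This solution is a symmetric function of the $n+1$ examples, and its losses on them sum to at most $nt$. By exchangeability,

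$$\mathbf E\,Z(t)\le t. \tag{8}$$

Let $\Omega$ be the event $\mathcal E_{\mathbf z}(f^*)\le\mathcal E(f^*)+\Delta$. The losses of $f^*$ lie in $[0,2R]$, so $\Pr(\Omega^c)\le\epsilon$ by Chebyshev's inequality. On $\Omega$, condition (5) holds for all $t\ge t_0$, because $2R/n\le\Delta$.

Fix data in $\Omega$, a level $t\ge t_0$ and $v\in[0,2]$. We claim that, with respect to the features,

$$\Pr\big(\ell(y,\pi f^t_{\mathbf z}(x))>v\big)\le\Pr\big(Z(t+v/n)>v\big)+C\epsilon. \tag{9}$$

Let $I=\{r:\ell(y,r)\le v\}$. If $I$ is empty, the probability on the right is 1 by Lemma 1. Otherwise $I$ is a closed interval, and it meets $[-1,1]$ by (1). The event on the left then implies one of two alternatives:

- $r_+=\sup I$ lies in $[-1,1]$ and $f^t_{\mathbf z}(x)>r_+$;
- $r_-=\inf I$ lies in $[-1,1]$ and $f^t_{\mathbf z}(x)<r_-$.

In each case the loss at that endpoint equals $v$. Moreover, since $\mathcal E_{\mathbf z}\le\mathcal E^+$, the function $f^t_{\mathbf z}$ comes from a $t$-solution unless $M(t)>n$. This exception has probability at most $C\epsilon$ by Lemma 1.

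Let $A_+$ be the event that augmented $(t+v/n)$-solutions exist and all predict more than $r_+$ at $x$. Define $A_-$ likewise, for predictions less than $r_-$. Outside the exception, Lemma 2 bounds the probability of each alternative by the probability of $A_\pm$ under the corresponding changed features. By Lemma 3 at level $t+v/n$, this is at most $P(A_\pm)+C\epsilon$. The events $A_+$ and $A_-$ are disjoint, and each implies $Z(t+v/n)>v$. This proves (9).

Now average (9) over the data and over $t\in[t_0,t_0+n^{-1/2}]$. Shifting $t$ by $v/n$ changes the average of a $[0,1]$-valued function by at most $v/\sqrt n$. With respect to all the randomness we obtain

$$\Pr\big(\ell(y,\pi f^t_{\mathbf z}(x))>v\big)\le\Pr\big(Z(t)>v\big)+\frac v{\sqrt n}+C\epsilon.$$

Integrating over $v\in[0,2]$ and using (8) gives (3). □

*Proof of Thm. 1.* Let $\Delta=(R^2/n)^{1/3}$. By (1) we may assume $\Delta\le1/3$, and we need only compare with functions $f^*$ in the ball that satisfy $\mathcal E(f^*)\le2$. The level with index $k=\lceil\sqrt n(\mathcal E(f^*)+3\Delta)\rceil$ is among those tried by the algorithm. Theorem 3 with $t_0=k/\sqrt n$ bounds its expected clipped error by

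$$\mathcal E(f^*)+3\Delta+\frac4{\sqrt n}+\frac{CR^2}{n\Delta^2}\le\mathcal E(f^*)+C'\Delta.$$

By Hoeffding's maximal inequality, validation among at most $3\sqrt n+2$ functions adds at most $C\sqrt{\log(2n)/n}$, which is $O(\Delta)$. Taking the infimum over $f^*$ completes the proof. □

## 5. Proofs of the Lower Bounds

### 5.1. Covariance-Based Reductions

We construct a problem on which any subspace large enough to contain an accurate function also gives ERM room to overfit.

For $B\subset\mathbb R^d\setminus\{0\}$ and a standard Gaussian vector $h$, let

$$D(B)=\mathbf E\inf_{\lambda>0,\ w\in B}\|h-\lambda w\|^2.$$

We use the following form of Gordon's theorem.

**Lemma 4.** *Let $V$ be a uniformly distributed subspace of $\mathbb R^d$ of fixed dimension. If $D(B)\ge\dim V+1+s$ with $s>0$, then $\Pr(V\cap B\ne\emptyset)\le e^{-s^2/(8d)}$.*

*Proof.* Let $\nu=d-\dim V$ and $\mu=\mathbf E\sup_{w\in B}\langle h,w\rangle/\|w\|$. The escape theorem bounds the probability by $\exp(-(\sqrt{\nu-1}-\mu)^2/2)$ whenever $\mu\le\sqrt{\nu-1}$ (Gordon, 1988; see Chandrasekaran et al., 2012, Theorem 3.2 and Corollary 3.3). Jensen's inequality gives $\mu^2\le d-D(B)\le\nu-1-s$. Hence $\sqrt{\nu-1}-\mu\ge s/(2\sqrt d)$. □

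*Proof of Thm. 2.* Put

$$\delta=\Big(\frac{R^2}{4n}\Big)^{1/3},\qquad d=\lfloor\delta n\rfloor,\qquad L=\log(nN),\qquad\eta=\frac{c_0}L.$$

Here $c_0$ is a small absolute constant, on which the constants $C$ below do not depend. The constant $c$ of the theorem is chosen after $c_0$. We may therefore assume that $\delta\le\eta/40$ and that $d$ is large. Note that $1/2\le\delta^2d\le R^2/4$.

*Step 1: the distribution.* Let $e_0$ be a fixed unit vector in $\mathbb R^{1+d}$. Let $q_1,\dots,q_d$ be a uniformly random orthonormal basis of $e_0^\perp$. We describe a linear function $f$ by

$$b=f(e_0/\sqrt2),\qquad w_j=f(q_j/\sqrt2),\qquad\beta=(1-\delta)b.$$

An example belongs to one of four equally likely groups, and the index $j$ is uniform.

| Group | $\sqrt2\,x$ | Label | $f(x)$ |
|---|---|---|---|
| 1 | $e_0$ | $+1$ | $b$ |
| 2 | $e_0/2$ | $-1$ | $b/2$ |
| 3 | $q_j+(1-\delta)e_0$ | $+1$ | $w_j+\beta$ |
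| 4 | $q_j-(1-\delta)e_0$ | $\pm1$ with mean $-\delta$ | $w_j-\beta$ |

The cross terms in $T$ cancel, so $T$ does not depend on the basis. The subspaces returned by the reduction are therefore independent of it.

Let $f^*$ have $b=1$ and all $w_j=\delta$. Then $\|f^*\|^2=2(1+\delta^2d)\le R^2$. A direct computation gives

$$
\begin{aligned}
4\big(\mathcal E(\pi f)-\mathcal E(f^*)\big)+2\delta^2={}&\Big[\tfrac12-\pi(b)+\pi(b/2)\Big]+\frac1d\sum_j\big[1-\pi(w_j+\beta)\big]\\
&+\frac\delta d\sum_j\big[1+\pi(w_j-\beta)\big].
\end{aligned} \tag{10}
$$

All the brackets are nonnegative, and the first is at least $\frac12\min\{|b-1|,1\}$.

Call $f$ *accurate* if $\mathcal E(\pi f)-\mathcal E(f^*)\le\eta\delta/4$. In that case (10) is at most $2\eta\delta$. Hence $|b-1|\le4\eta\delta$, so $0<\beta\le1-\delta/2$, and

$$\sum_j\min\{(\delta/2-w_j)_+,1\}\le2\eta\delta d,\qquad\sum_j\min\{(w_j)_+,1\}\le2\eta d. \tag{11}$$

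Let $P_k$ be the set of $w$ that satisfy (11) and have exactly $k$ coordinates greater than or equal to 1. It does not contain 0, and it is empty unless $k\le2\eta d$.

*Step 2: the optimality condition.* Let $n_j^\pm$ count the training examples in group 4 with index $j$ and label $\pm1$. Put

$$\xi_j=\frac{n_j^--n_j^+}{\sqrt{n/(4d)}},\qquad Q_k=\{u\in\mathbb R^d:\ u_j\le\xi_j\text{ for all but at most }k\text{ indices}\}.$$

For a pair $W'\subset W$, let $V$ be the set of $w$-parts of elements of $W$, and let $V_0=\{w:(0,w)\in W'\}$. Then

$$\dim V+\dim V_0^\perp\le d+3. \tag{12}$$

Suppose this pair has an accurate candidate $(b,w)$, with $w\in P_k$. For fixed $b$, the function $n\mathcal E_{\mathbf z}$ is a sum of convex functions of the separate coordinates $w_j$. When $w_j<1$, every subgradient of the $j$-th function is at most $n_j^--n_j^+$. Since $w$ is a minimizer on $w+V_0$, some subgradient is orthogonal to $V_0$. After rescaling it, we conclude that

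$$V\cap P_k\ne\emptyset\quad\text{and}\quad V_0^\perp\cap Q_k\ne\emptyset. \tag{13}$$

We will show that the dimensions in (12) are too small for both intersections to be likely.

Let $S$ be the event that

$$\Big(\sum_j\xi_j\Big)^2\le200\,\delta d^2,\qquad\|\xi\|^2\le200\,d,\qquad\#\{j:\xi_j\le-\tfrac12\}\ge\frac d{10}.$$

The first two quantities have means at most $2\delta d^2$ and $2d$, so each condition fails with probability at most $0.01$. Each $\xi_j$ has mean $O(\sqrt\delta)$ and variance $1-\delta^2/(4d)$, and its Berry–Esseen error is $O(\sqrt{d/n})=O(\sqrt\delta)$. Thus $\Pr(\xi_j\le-1/2)\ge0.3$. By Markov's inequality for the number of remaining indices, the third condition has probability at least $2/9$. Hence $\Pr(S)\ge1/5$. On $S$ we have $0\notin Q_k$ for $k\le2\eta d$.

*Step 3: a lower bound on $D(P_k)$.* Put $\Lambda=\sqrt{6L}$ and $\omega=1/(64\eta)$. For small $c_0$ we have $\omega\ge2\Lambda$ and $\Lambda\eta\le1/640$.

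Outside an event of probability $C/d^2$, we have $\|h\|_\infty\le\Lambda$, at least $d/8$ coordinates of $h$ are at least 1, and at least $d/8$ are at most $-1$. By Cauchy–Schwarz, an event of probability $C/d^2$ contributes $O(1)$ to $\mathbf E\|h\|^2$.

Fix such an $h$, a point $w\in P_k$ and $\lambda>0$. Let

$$D_j=(h_j-\lambda w_j)^2-(h_j)_-^2.$$

The term $D_j$ can be negative only if $h_j$ and $w_j$ are both negative, and then $D_j\ge-\min\{2\Lambda\lambda|w_j|,\Lambda^2\}$. By (11), the negative terms have total absolute value at most

$$2\eta\delta d\,(2\Lambda\lambda+\Lambda^2)\le\max\{\lambda,\omega\}\,\frac{\delta d}{128}. \tag{14}$$

Suppose first that $\lambda\le\omega$. By (11), at most $d/16$ coordinates have $w_j>1/(2\omega)=32\eta$. So at least $d/16$ coordinates have $h_j\ge1$ and $\lambda w_j\le1/2$, and each of them has $D_j\ge1/4$. Since $\omega\delta\le1$, (14) gives $\sum_jD_j\ge d/128$.

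Suppose next that $\lambda>\omega$. By (11), at most $8\eta d\le d/16$ coordinates have $w_j<\delta/4$. So at least $d/16$ coordinates have $h_j\le-1$ and $w_j\ge\delta/4$, and each of them has $D_j\ge\lambda\delta/2$. Also, each of the $k$ coordinates with $w_j\ge1$ has $D_j\ge\lambda^2/4$. Averaging these two bounds on the sum of the positive terms and subtracting (14), we get

$$\sum_jD_j\ge\frac{\omega\delta d}{128}+\frac{k\omega^2}8.$$

Since $\omega(\delta d+k)\le d$, both cases give $\sum_jD_j\ge\omega(\delta d+k)/128$. As $\mathbf E\|h_-\|^2=d/2$, we obtain

$$D(P_k)\ge\frac d2+\frac{\omega(\delta d+k)}{256}-C. \tag{15}$$

*Step 4: a lower bound on $D(Q_k)$.* Fix $\xi$ satisfying $S$. Outside an event of probability $C/d^2$, we have $\|h\|_\infty\le\Lambda$, and at least $d/25$ indices satisfy $\xi_j\le-1/2$ and $h_j\ge0$. For all real $r,s$,

$$(r-s)_+^2\ge r_+^2-2r_+s+s^2\,\mathbf 1\{r\ge0\ge s\}.$$

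Let $u\in Q_k$ have exceptional index set $J$, so that $|J|\le k\le d/50$. Then

$$
\begin{aligned}
\|h-\lambda u\|^2&\ge\sum_{j\notin J}(h_j-\lambda\xi_j)_+^2\\
&\ge\|h_+\|^2-k\Lambda^2-2\lambda\big(|\langle h_+,\xi\rangle|+\Lambda\sqrt k\,\|\xi\|\big)+\frac{\lambda^2d}{200}\\
&\ge\|h_+\|^2-Ck\Lambda^2-\frac Cd\langle h_+,\xi\rangle^2.
\end{aligned}
$$

The last line follows by minimizing over $\lambda$. Moreover $\mathbf E\langle h_+,\xi\rangle^2\le(\sum_j\xi_j)^2+\|\xi\|^2\le C\delta d^2$. Therefore

$$D(Q_k)\ge\frac d2-CL(\delta d+k). \tag{16}$$

*Step 5: conclusion.* Recall that $\omega=L/(64c_0)$. For small $c_0$, adding (15) and (16) gives

$$D(P_k)+D(Q_k)\ge d+100L\delta d\ge d+50L\sqrt d.$$

By (12), the hypothesis of Lemma 4 holds with $s=20L\sqrt d$ for at least one of the pairs $(V,P_k)$ and $(V_0^\perp,Q_k)$.

Condition on the randomness of the reduction and on the groups, indices and labels of the examples. The basis is still uniform, so each of $V$ and $V_0^\perp$ is a uniformly distributed subspace of fixed dimension. On $S$, the event (13) thus has conditional probability at most $e^{-50L^2}$. There are at most $Nn=e^L$ choices of the model and of $k$. Hence, with probability at least $1/10$, no candidate is accurate.

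The same probability bound then holds for some fixed basis. By (10), we always have $\mathcal E(\pi f)-\mathcal E(f^*)\ge-\delta^2/2$. Since $\mathcal E_R\le\mathcal E(f^*)$, any selection of a candidate has expected excess error at least

$$\frac{\eta\delta}{40}-\frac{\delta^2}2\ge\frac{\eta\delta}{80}.\qquad\square$$

### 5.2. Principal Components

Here we place one useful direction behind many directions that only fit noise.

*Proof of Prop. 1.* Put $d=\lceil R\sqrt n\rceil$, $p=\sqrt{d/n}$, $\sigma=(20d)^{-1/2}$ and $\delta=R\sigma/4$. Both $p$ and $\delta$ are small and of order $(R^2/n)^{1/4}$, and $\sigma\le\delta$. Take orthonormal vectors $u_1,u_2,u_3,e_0,\dots,e_d$, the linear kernel, and the following distribution.

| Input | Mass | Probability of $y=1$ |
|---|---|---|
| $a_1=u_1$ | $0.85-\delta/100$ | $3/4$ |
| $a_2=(1-\delta)u_1+\sigma u_2-\delta u_3$ | $0.05$ | $1$ |
| $a_3=u_3$ | $\delta/100$ | $1$ |
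| $b_j=e_0+e_j$, $1\le j\le d$ | $1/(10d)$ | $(1+p)/2$ |

The function $f^*=u_1+(R/2)u_2+u_3+e_0$ equals 1 at every input. It is therefore the Bayes rule and minimizes the hinge error. Dividing the inputs by $\sqrt2$ makes $K(x,x)\le1$ and $\|f^*\|^2=6+R^2/2\le R^2$. This does not affect the algorithm, so we omit the scaling. The excess hinge error of $\pi f$ is at least its excess misclassification probability, so it suffices to bound the latter.

By Chernoff's bound, with probability at least $0.99$ the frequencies of all inputs, and of both labels at $a_1$, are within 10% of their means. We work on this event. Let $\mu$ denote the masses that define the covariance, whether true or empirical.

The covariance has two blocks, spanned by the $a_i$ and by the $b_j$. By the min-max principle, the first block has one eigenvalue above $0.7$, one in $[\delta/200,\delta]$, and one at most $\sigma^2=0.05/d$. Let $v$ and $\nu$ be its top and bottom unit eigenvectors. The second block has the spectrum of the matrix with entries $\sqrt{\mu(b_i)\mu(b_j)}\,(1+\mathbf 1\{i=j\})$. It therefore has one eigenvalue in $[0.09,0.22]$ and the others in $[0.09/d,0.11/d]$.

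The blocks share no eigenvalue, so ERM on $V_m$ splits into two separate problems. Moreover, $\nu$ is the last of the $d+3$ components.

*Case $m\le d+2$.* The part of $V_m$ in the first block contains $v$ and is orthogonal to $\nu$. The bound $\sum_i\mu(a_i)\nu(a_i)^2\le\sigma^2$ gives $\nu(a_1)=O(\delta)$ and $\nu(a_3)=O(\sqrt\delta)$. Hence $|\langle\nu,u_2\rangle|\ge1/2$, and every $f\perp\nu$ satisfies

$$f(a_2)=\alpha f(a_1)-\beta f(a_3),\qquad\text{with }1-\alpha,\ \beta\in[0.9\delta,1.1\delta].$$

Let $F(s,r)$ be the contribution of this block to $\mathcal E_{\mathbf z}(f)$ when $f(a_1)=s$ and $f(a_3)=r$. As $s$ moves away from 1, the contribution of $a_1$ grows at rate at least $0.15$, while that of $a_2$ changes at rate at most $0.055$. So $F(s,r)\ge F(1,r)$. For $r\ge-1/2$, the slope of $F(1,r)$ is at least $0.045\cdot0.9\delta-0.011\delta>0$.

If $\lambda$ is the eigenvalue of $v$, then

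$$\lambda\langle v,u_2\rangle=\mu(a_2)\,\sigma\,v(a_2),\qquad(\lambda-\mu(a_3))\,v(a_3)=-\mu(a_2)\,\delta\,v(a_2).$$

So $v$ is within $O(\delta)$ of $\pm u_1$, and $v(a_3)/v(a_1)\in[-1/2,0)$. The function $v/v(a_1)$ therefore fits this block strictly better than any $f\perp\nu$ with $f(a_3)\ge0$. Every minimizer misclassifies $a_3$, at a cost of $\delta/100$.

*Case $m\ge d+3$.* The values $f(b_j)$ are now unconstrained. Every minimizer misclassifies each $b_j$ at which negative labels are in the majority, at a cost of $p/(10d)$ each. Let $Z$ be the number of such points. The sum of the labels at $b_j$ has mean close to $1/\sqrt{10}$ standard deviations, so $\mathbf EZ\ge d/3$ by the Berry–Esseen theorem.

On our event, the excess is at least $(Z/d)\min\{\delta/100,\,p/10\}$ for all $m$ simultaneously. Its expectation is thus at least $0.3\min\{\delta/100,\,p/10\}$. □

## 6. Conclusions

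For convex Lipschitz losses, covariance-based dimensionality reduction without a penalty has worst-case rate $(R^2/n)^{1/3}$, up to one logarithmic factor. This is faster than the dimension of the model suggests and slower than what a norm constraint achieves. Random projections attain the rate and principal components do not, in contrast with the favorable position of principal components for the square loss.

Our results have three limits. First, the estimator differs from plain ERM on Gaussian features in two scalar constraints, the normalization and the partial use of the last feature. Lemma 2 uses both, and we make no claim for the version without them. Second, Theorem 1 is a bound in expectation. Third, Theorem 2 does not cover reductions that use the inputs beyond their population covariance, and among those we have treated only empirical KPCA. Whether finer information from unlabeled data can bring the exponent from $1/3$ to $1/2$ remains open.
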